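# Sharp Sample Complexity of Robust Asymmetrical Q-Learning without Shrinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) protects a simulator-trained agent against errors in the transition kernel. The DRASQL-TD algorithm of Ma et al. does this for the $R$-$\tau$-contamination uncertainty set using only samples. However, its convergence theorem gives no rate, and it needs a shrinking coefficient that moves the limit away from the robust Q-function. We remove the shrinking and determine the sample complexity of the algorithm. With $H=1/(1-\gamma)$ and $N\ge1/\tau$ uniformly sampled state-action pairs, the worst-case number of updates needed for expected error $\varepsilon$ is

$$\Theta\left(\frac{H^3N\log N}{\varepsilon^2}\Big(H+\frac{1+RH}{\tau}\Big)\right),$$

with absolute constants, for all $R$ and $\tau$ and all large $H$, $N$ and $H/\varepsilon$. The upper bound extends to any irreducible behavior trajectory. The lower bound allows arbitrary deterministic step sizes in $[0,1/2]$ and arbitrary averaging of the iterates. We also show that the asymmetrical penalty alone forces the order $H^4/\tau$, even with a single action, where ordinary TD learning needs only $H^3$.

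## 1 Introduction

An RL agent trained in a simulator is deployed under dynamics that it has not seen. Robust RL accounts for this by maximizing the worst-case return over an uncertainty set of kernels (Iyengar, 2005). A useful robust method should converge to the right value, and its simulation cost should be known.

Ma et al. introduced the $R$-$\tau$-contamination uncertainty set, whose worst-case expectation is given by an expectile. Their tabular algorithm, DRASQL-TD, learns this expectile in a second table through an asymmetrical penalty. Their main result (Theorem 3.5 there) proves almost sure convergence.

That result has two limitations. First, it requires a shrinking coefficient $\widetilde\gamma<1$, so the limit is generally not the robust Q-function. Second, it is asymptotic. Finite-sample bounds are available for non-robust Q-learning (Wainwright, 2019; Li et al., 2024; Peng, 2026) and for other uncertainty sets (Wang & Zou, 2021; Jiao & Li, 2026). They do not cover DRASQL-TD, which combines a convex maximum with a concave penalty in two tables that move at different speeds.

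We address both limitations without changing the update rule. Our contributions are as follows.

- We prove convergence for every $\widetilde\gamma\in(0,1]$. At $\widetilde\gamma=1$ the limit is the exact robust Q-function.
- We give a last-iterate bound along one trajectory. It covers the whole accuracy range, and its leading term has no logarithm of $H$ or $1/\varepsilon$.
- We prove a matching lower bound, which identifies the joint cost of $R$ and $\tau$.
- We show that the fourth power of the horizon persists in policy evaluation, where it is caused by the penalty itself.

## 2 Preliminary

### 2.1 Robust Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite, with $N=|\mathcal S||\mathcal A|$ pairs $z=(s,a)$. Rewards satisfy $r(z)\in[0,1]$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We are given a nominal kernel $P$, a contaminated kernel $\widetilde p$, and parameters $R\in[0,1]$ and $\tau\in(0,1/2]$.

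The $R$-$\tau$-contamination set at $z$ consists of the laws $(1-R)P_z+Rq$, where the largest value of the density $dq/d\widetilde p_z$ is at most $(1-\tau)/\tau$ times its smallest. Put

$$u(x)=\min\{\tau x,(1-\tau)x\},\qquad V(s)=\max_aQ(s,a).$$

By Proposition 3.2 of Ma et al., which rests on Bellini et al. (2014), the optimal robust Q-function is the unique solution of

$$Q(z)=r(z)+\gamma(1-R)P_zV+\gamma RW(z),\qquad \mathbb E_{s\sim\widetilde p_z}u(V(s)-W(z))=0.\tag{1}$$

Here $W(z)$, written $\widetilde Q(z)$ by Ma et al., is the $\tau$-expectile of $V$ under $\widetilde p_z$.

### 2.2 The DRASQL-TD Algorithm

At time $t$ the algorithm receives a pair $z_t$ and two states $s'_t,s''_t$. With step size $\alpha_t\in[0,1]$, it changes two entries:

$$\begin{aligned}Q_{t+1}(z_t)&=Q_t(z_t)+\alpha_t\big[r(z_t)+\gamma(1-R)V_t(s'_t)+\gamma RW_t(z_t)-Q_t(z_t)\big],\\ W_{t+1}(z_t)&=W_t(z_t)+\alpha_t\,u\big(\widetilde\gamma V_t(s''_t)-W_t(z_t)\big).\end{aligned}\tag{2}$$

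Write $X_t=(Q_t,W_t)$. We take $X_0\in[0,H]^{2N}$, and (2) keeps every iterate in this box. The associated operator is

$$(\mathcal TX)(z)=\Big(r(z)+\gamma(1-R)P_zV+\gamma RW(z),\ \ W(z)+\mathbb E_{s\sim\widetilde p_z}u(\widetilde\gamma V(s)-W(z))\Big).$$

**Assumption 2.1.** *Given the history up to and including $z_t$, we have $s'_t\sim P_{z_t}$, $s''_t\sim\widetilde p_{z_t}$ and $z_{t+1}\sim M(z_t,\cdot)$, where $M$ is an irreducible Markov kernel on $\mathcal S\times\mathcal A$.*

The three draws may be dependent. The assumption therefore includes the single trajectory of Ma et al., where $z_{t+1}=(s'_t,a_{t+1})$. Let $\mu$ be the smallest stationary probability of $M$, and let

$$t_{\rm hit}=\max_{y,z}\mathbb E_y\min\{t\ge1:z_t=z\}.$$

By *uniform sampling* we mean that the $z_t$ are independent and uniform, and all samples $s'_t,s''_t$ are independent given the pairs. Then $\mu=1/N$ and $t_{\rm hit}=N$. The letters $c,C$ denote positive absolute constants that may change between lines.

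## 3 Methodology

We first remove the shrinking, then give the upper and lower bounds, and finally compare them with related work. All results involve the quantity

$$K=H+\frac{1+RH}{\tau}.$$

### 3.1 Convergence without Shrinking

With one state and reward $1$, the robust value is $H$, whereas the limit of (2) is $H/(1+\gamma RH(1-\widetilde\gamma))$. Accuracy thus requires $\widetilde\gamma\to1$. In that limit the contraction modulus $\max\{\gamma,1-(1-\widetilde\gamma)\tau\}$ of Ma et al. tends to one. Weighting the two tables differently avoids this problem.

**Theorem 3.1.** *Let $\widetilde\gamma\in(0,1]$ and $b=1/(2+2RH)$. In the norm $\max\{\|Q\|_\infty,\|W\|_\infty/(1+b)\}$, the operator $\mathcal T$ contracts with modulus at most $1-1/(3K)$. Its fixed point $X^*=(Q^*,W^*)$ lies in $[0,H]^{2N}$ and solves (1) when $\widetilde\gamma=1$.*

*If Assumption 2.1 holds with $M$ aperiodic, and the step sizes are deterministic with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $X_t\to X^*$ almost surely.*

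*Proof.* See Appendix A. □

### 3.2 Finite-Sample Upper Bound

Fix $\delta\in(0,1]$ and put $\ell=\log(10^3/(\mu\tau\delta))$. Run (2) in consecutive stages $k=1,2,\dots$, where stage $k$ has

$$n_k=\Big\lceil2^{20}\ell\Big(\frac{4^kHK}{\mu}+Ht_{\rm hit}\Big)\Big\rceil\quad\text{updates of step size}\quad\frac{200K}{\mu n_k}.\tag{3}$$

This schedule does not depend on the target accuracy. Let $T_k=n_1+\dots+n_k$.

**Theorem 3.2 (Finite-Sample Convergence of DRASQL-TD).** *Let Assumption 2.1 hold and let $\widetilde\gamma\in(0,1]$. Under (3), for every $k$,*

$$\mathbb E\big(\|X_{T_k}-X^*\|_\infty-2^{-k}H\big)_+\le\delta\,2^{-k}H.\tag{4}$$

*Consequently, for $\varepsilon\in(0,H]$ and $k=\lceil\log_2(2H/\varepsilon)\rceil$, the error is at most $\varepsilon$ both in expectation and with probability at least $1-\delta$, and*

$$T_k\le C\ell\left(\frac{H^3K}{\mu\varepsilon^2}+Ht_{\rm hit}\log\frac{2H}{\varepsilon}\right).$$

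*Proof.* See Appendix B. □

### 3.3 Lower Bounds

In this subsection $\widetilde\gamma=1$, sampling is uniform, and $H\ge H_0$ for an absolute constant $H_0$. The output $\widehat X_T$ may be any deterministic convex combination of $X_0,\dots,X_T$. An instance includes its initial tables.

#### 3.3.1 Control Case

**Theorem 3.3.** *For every $R\in[0,1]$, $\tau\in(0,1/2]$ and $A\ge256$, there is an instance with four states and $A+1$ actions that has the following property. For every $T\ge1$ and all deterministic step sizes in $[0,1]$, restricted to $[0,1/2]$ when $R>1/2$,*

$$\mathbb E\|\widehat X_T-X^*\|_\infty\ge c\min\Big\{H,\sqrt{H^3KN\log N/T}\Big\}.$$

*Proof.* See Appendix C. □

Let $T^*(\varepsilon)$ be the least $T$ for which some deterministic schedule in $[0,1/2]$ and some averaging give expected error at most $\varepsilon$ on every instance with $N$ pairs.

**Corollary 3.4.** *If $N\ge\max\{1028,1/\tau\}$ is a multiple of four and $\varepsilon\le cH$, then*

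$$c\,\frac{H^3KN\log N}{\varepsilon^2}\le T^*(\varepsilon)\le C\,\frac{H^3KN\log N}{\varepsilon^2}.$$

*Proof.* Theorem 3.3 gives the lower bound. In Theorem 3.2 take $\delta=1$. Then $\ell\le C\log N$, the step sizes are below $1/2$, and the first term dominates the second. □

The price of robustness for this algorithm is therefore the factor $K/H=1+(R+1-\gamma)/\tau$.

#### 3.3.2 Policy Evaluation Case

With one action there is no maximization bias, and synchronous TD learning needs only $\widetilde O(NH^3/\varepsilon^2)$ samples for $\varepsilon\le1$ (Li et al., 2024). DRASQL-TD does not share this improvement.

**Theorem 3.5.** *Let $R=1$, $\tau\le1/4$ and $N\ge259$. There is an instance with $N$ states and one action such that, for every $T\ge1$ and all deterministic step sizes in $[0,1]$,*

$$\mathbb E\|\widehat X_T-X^*\|_\infty\ge c\min\left\{H,\sqrt{\frac{H^4N\log\min\{N,1/\tau\}}{\tau T}}\right\}.$$

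*Proof.* See Appendix D. □

When $R=1$, the nominal sample does not enter (2). Taking the nominal kernel, behavior policy and initial state uniform then realizes uniform sampling as an actual trajectory. So at $R=1$ both lower bounds hold in the single-trajectory model of Ma et al. This includes the values $R=1$, $\tau=0.2$ used in their experiments.

### 3.4 Comparison with Related Results

- **Asymmetrical TD updates.** Mihatsch & Neuneier (2002) introduced this penalty for a single table. They and Shen et al. (2014) proved asymptotic convergence. Clavier et al. (2024) used expectile backups for robustness. We know of no earlier rate for (2).
- **Robust Q-learning.** For $R$-contamination, Wang & Zou (2021) obtain the leading term $\widetilde O(H^5/(\mu\varepsilon^2))$. For total variation balls of radius $\sigma$, Jiao & Li (2026) obtain $\widetilde O(H^3/(\mu\varepsilon^2\max\{1-\gamma,\sigma\}))$. Both concern other sets and other updates.
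- **Non-robust Q-learning.** The order $H^4$ at $R=0$ is due to Li et al. (2024). Their upper bound needs $\varepsilon\le1$ and has several factors of $\log T$. Their lower bound treats constant and rescaled linear steps. Peng (2026) gives bounds for ordinary Q-learning in terms of hitting times. Our additive term is not claimed to be optimal or to improve on that work.

The proofs borrow several ideas. Monotone comparison is used as in Wainwright (2019), and our quadratic transformation is a form of the total variance argument of Azar et al. (2013). Combining a slow state with tied actions follows Li et al. (2024). The auxiliary weights in Appendix C adapt the fixed-share rule of Herbster & Warmuth (1998).

## 4 Conclusion

DRASQL-TD converges to the exact robust Q-function without shrinking. Its worst-case cost is of order $H^3KN\log N/\varepsilon^2$, and its penalty costs a factor of the horizon even in policy evaluation.

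The lower bounds concern this algorithm and the error in both tables, not all estimators. For $R<1$ they use independently drawn pairs. When $N<1/\tau$, a factor $\log(N/\tau)/\log N$ separates the upper and lower bounds.

## References

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Clavier, P., Rachelson, E., Le Pennec, E., and Geist, M. Bootstrapping expectiles in reinforcement learning. *arXiv:2406.04081*, 2024.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32, 1998.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

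Jiao, Y. and Li, G. Provably efficient Q-learning for robust reinforcement learning. *arXiv:2610.35656*, 2026.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript.

Mihatsch, O. and Neuneier, R. Risk-sensitive reinforcement learning. *Machine Learning*, 49, 2002.

Peng, Y. Hitting-time bounds for asynchronous Q-learning. *arXiv:2610.13901*, 2026.

Shen, Y., Tobia, M. J., Sommer, T., and Obermayer, K. Risk-sensitive reinforcement learning. *Neural Computation*, 26, 2014.

Wainwright, M. J. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. *arXiv:1905.06265*, 2019.

Wang, Y. and Zou, S. Online robust reinforcement learning with model uncertainty. *Advances in Neural Information Processing Systems*, 34, 2021.

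## A Proof of Theorem 3.1

Take two points at weighted distance $d$. The first components of their images differ by at most $\gamma(1+Rb)d\le(1-\frac1{2H})d$.

All difference quotients of $u$ lie in $[\tau,1-\tau]$. So for some $\xi$ in this interval, the second components differ by at most

$$\xi d+(1-\xi)(1+b)d\le(1+b)\Big(1-\frac{\tau}{3+2RH}\Big)d.$$

This proves the contraction. Since $\mathcal T$ preserves the box, the fixed point lies in it. At $\widetilde\gamma=1$ the fixed-point equation is (1).

We now use Proposition 4.4 of Bertsekas & Tsitsiklis (1996). It states that asynchronous stochastic approximation of a weighted maximum-norm contraction converges almost surely under two conditions:

- the noise is conditionally centered, with conditional variance at most affine in $\|X_t\|^2$;
- each coordinate's nonnegative adapted step sizes have infinite sum and finite sum of squares.

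The noise in (2) is centered and bounded, so it remains to show $\sum_t\alpha_t\mathbf 1\{z_t=z\}=\infty$. Choose $n$ with $M^n$ entrywise positive, and a residue class modulo $n$ on which $\sum\alpha_t$ diverges. Along this class, the conditional means of the terms have infinite sum. Lévy's conditional Borel–Cantelli lemma for bounded nonnegative variables gives the claim. □

## B Proof of Theorem 3.2

We first analyze one stage.

**Lemma B.1.** *Let $\sigma\in(0,H]$ and $\|X_0-X^*\|_\infty\le16\sigma$. Suppose that*

$$n\ge\ell\max\{2^{18}H^3K/(\mu\sigma^2),\ 512Ht_{\rm hit}\},\qquad\alpha_t=\alpha=200K/(\mu n).$$

*Then, from any $z_0$, we have $\mathbb E(\|X_n-X^*\|_\infty-2\sigma)_+\le\delta\sigma$.*

*Proof.* We bound $X_n-X^*$ from above. The process $-X_t$ satisfies (2) with $r$, $\max$ and $u(x)$ replaced by $-r$, $\min$ and $-u(-x)$. Every step below also applies to that recursion, which gives the bound from below. In both cases the penalty has the form $\kappa(x)x$, with $\kappa(x)\in\{\tau,1-\tau\}$ determined by the sign of $x$.

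Set

$$\eta=\frac{\sigma}{16H},\quad\lambda=\frac\eta H,\quad\theta=\frac{\lambda}{4\alpha},\quad d=\frac{16\sigma}{n},\quad\theta'=\frac1{2dt_{\rm hit}}.$$

The hypotheses give

$$\alpha\le\tfrac12,\qquad\theta\eta\ge\ell,\qquad\theta'\eta\ge\ell,\qquad 3d/\mu\le\alpha\sigma/(4K).\tag{5}$$

**Step 1: Transforming the fixed point.** The function $\varphi(v)=v-\lambda v^2$ is increasing and $2$-Lipschitz on $[-H,H]$. For samples $s',s''$ at a pair $z$, define

$$\begin{aligned}\xi^Q&=r(z)+\gamma(1-R)\varphi(V^*(s'))+\gamma R\varphi(W^*(z))-\varphi(Q^*(z))-\eta,\\ \xi^W&=u\big(\varphi(\widetilde\gamma V^*(s''))-\varphi(W^*(z))\big).\end{aligned}$$

We claim that both variables satisfy

$$\mathbb Ee^{\lambda\xi/4}\le1.\tag{6}$$

The number $Q^*(z)$ is a convex combination of $Hr(z)$, $P_zV^*$ and $W^*(z)$, with weights $1-\gamma$, $\gamma(1-R)$ and $\gamma R$. Convexity of the square and $\lambda Hr(z)^2\le\eta$ give

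$$\mathbb E\xi^Q\le-\lambda v_z,\qquad v_z:=\gamma(1-R)\operatorname{Var}_{P_z}(V^*).$$

Also $\operatorname{Var}\xi^Q\le4v_z$ and $|\xi^Q-\mathbb E\xi^Q|\le2H$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, applied to the centered variable, proves (6) for $\xi^Q$.

For $\xi^W$, put $x=\widetilde\gamma V^*(s'')-W^*(z)$, so that $\mathbb E[\kappa(x)x]=0$. Since $\varphi$ is increasing,

$$\xi^W=\kappa(x)\big[(1-2\lambda W^*(z))x-\lambda x^2\big].$$

Hence $\mathbb E\xi^W=-\lambda\mathbb E[\kappa(x)x^2]$. Moreover $\mathbb E(\xi^W)^2\le4\mathbb E[\kappa(x)x^2]$ and $|\xi^W|\le2H$. The same inequality proves (6).

**Step 2: A comparison process.** For each of the $2N$ coordinates $j$, a variable $L_t(j)$ records noise. For each pair $z$, a variable $D_t(z)$ records missed visits. All start at zero.

Put $L^-=\max\{-L,0\}$. For the two coordinates of $z_t$, let

$$\widehat L_t=L_t+\alpha(\xi_t+L_t^-),$$

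where $\xi_t$ is the corresponding variable from Step 1. For other coordinates let $\widehat L_t=L_t$. For all pairs let

$$\widehat D_t(z)=\big(D_t(z)+d-(2d/\mu)\mathbf 1\{z_t=z\}\big)_+.$$

Set $L_{t+1}=\min\{\eta,\widehat L_t\}$ and $D_{t+1}=\min\{\eta,\widehat D_t\}$. The overflow is

$$O_t=\sum_j(\widehat L_t(j)-\eta)_++\frac32\sum_z(\widehat D_t(z)-\eta)_+.$$

Let $\sigma_t=17\sigma-td$. Give $Q$-coordinates the weight $w_j=1$ and $W$-coordinates the weight $w_j=1+b\le3/2$. For a coordinate $j$ of the pair $z$, define

$$Y_t(j)=\varphi(X^*(j))+w_j(\sigma_t+D_t(z))+L_t(j).$$

Let $\mathcal U_t$ be the random update map in (2). We claim that for $t<n$,

$$\mathcal U_t(Y_t)(j)\le\varphi(X^*(j))+w_j(\sigma_{t+1}+\widehat D_t(z))+\widehat L_t(j)\le Y_{t+1}(j)+O_t.\tag{7}$$

The second inequality is immediate, and the first is an equality when $z\ne z_t$. When $z=z_t$, by (5) it suffices to bound the increment, divided by $\alpha$, by $\xi_t+L_t^--\sigma/(4K)$.

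Because $\varphi$ is increasing, the value function of $Y_t$ is at most $\varphi(V^*)+\sigma_t+2\eta$. For the $Q$-coordinate, the normalized increment is therefore at most

$$\xi_t^Q+L_t^-+4\eta-(1-\gamma-\gamma Rb)\sigma_t\le\xi_t^Q+L_t^--\frac{\sigma}{4H}.$$

For the $W$-coordinate, use $\widetilde\gamma\varphi(v)\le\varphi(\widetilde\gamma v)$ and $b\sigma_t-2\eta\ge b\sigma/2$, which follows from $b\ge1/(4H)$. The slopes of $u$ lie in $[\tau,1]$, so the normalized increment is at most $\xi_t^W+L_t^--\tau b\sigma/2$. Both margins are at least $\sigma/(4K)$, which proves (7).

The map $\mathcal U_t$ preserves order, and $\mathcal U_t(Y+y\mathbf 1)\le\mathcal U_t(Y)+y\mathbf 1$ for $y\ge0$. Since $X_0\le Y_0$ and $Y_n\le X^*+2\sigma\mathbf 1$, induction gives

$$X_n\le X^*+\Big(2\sigma+\sum_{t<n}O_t\Big)\mathbf 1.\tag{8}$$

**Step 3: Overflow from noise.** At an updated coordinate, (6) bounds the conditional mean of $e^{\theta\widehat L_t}$ by

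$$e^{\theta(L_t+\alpha L_t^-)}\le e^{\theta L_t}+\alpha.$$

For $L_t<0$ this uses $y^{1-\alpha}\le y+\alpha$. Truncation at $\eta$ lowers the exponential by at least $\theta e^{\theta\eta}(\widehat L_t-\eta)_+$. Summing over coordinates and time,

$$\mathbb E\sum_{t,j}(\widehat L_t(j)-\eta)_+\le\frac{2N+2\alpha n}{\theta e^{\theta\eta}}\le\frac{402K\eta}{\mu}e^{-\ell}\le\frac{63\sigma}{\mu\tau}e^{-\ell}.$$

We used $N\le1/\mu$, $1/\theta\le\eta$ and $K/H\le5/(2\tau)$.

**Step 4: Overflow from missed visits.** Fix $z$ and put

$$\psi(y)=1+\mathbb E_y\min\{t\ge0:z_t=z\}/t_{\rm hit}\in[1,2].$$

Consider the potential $\Phi_t=\psi(z_t)e^{\theta'D_t(z)}$.

If $z_t\ne z$, the conditional mean of $\psi(z_{t+1})$ is $\psi(z_t)-1/t_{\rm hit}\le\psi(z_t)e^{-\theta'd}$. So before truncation the potential does not increase in mean.

If $z_t=z$, Kac's return-time formula bounds that conditional mean by $1+(1/\mu-1)/t_{\rm hit}$. There are two cases.

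- When $\widehat D_t>0$, the exponential is multiplied by $e^{(1/2-1/\mu)/t_{\rm hit}}$, so there is again no increase in mean.
- When $\widehat D_t=0$, the increase is at most $1/(\mu t_{\rm hit})$, since $\Phi_t\ge1$.

One pair is visited per step. Summing as in Step 3,

$$\mathbb E\sum_{t,z}(\widehat D_t(z)-\eta)_+\le\frac{2N+n/(\mu t_{\rm hit})}{\theta'e^{\theta'\eta}}\le\frac{6nd}{\mu}e^{-\ell}=\frac{96\sigma}{\mu}e^{-\ell}.$$

Thus $\mathbb E\sum_tO_t\le135\sigma e^{-\ell}/(\mu\tau)\le\delta\sigma/2$. Applying (8) to both signs proves the lemma. □

To prove the theorem, put $\varepsilon_k=2^{-k}H$ and $x_k=(\|X_{T_k}-X^*\|_\infty-\varepsilon_k)_+$, with $x_0=0$. Condition on the start of stage $k$, and take $\sigma=\varepsilon_k/2+x_{k-1}/16$. The hypotheses of Lemma B.1 hold, so

$$\mathbb Ex_k\le\tfrac18\mathbb Ex_{k-1}+\delta\big(\tfrac12\varepsilon_k+\tfrac1{16}\mathbb Ex_{k-1}\big).$$

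If $\mathbb Ex_{k-1}\le2\delta\varepsilon_k$, the right side is at most $\frac78\delta\varepsilon_k$. This proves (4). Markov's inequality and summation of (3) give the remaining statements. □

## C Proof of Theorem 3.3

### C.1 Three Tools

Put $a_t=\alpha_t/N$ and $\Delta x_t=x_{t+1}-x_t$. We usually omit time indices. Expected increments are computed given the history before $z_t$ is drawn.

**Filters.** For $0<\rho\le2$ and a sequence $f$, define $x=F_\rho f$ by $x_0=0$ and $\Delta x=a\rho(f-x)$. The map $F_\rho$ is linear and order preserving, with $F_\rho1\le1$. Replacing the recursion by an inequality gives the corresponding inequality between $x$ and $F_\rho f$.

For $\rho<\rho'$ we have $(\rho'-\rho)F_\rho F_{\rho'}=\rho'F_\rho-\rho F_{\rho'}$, since both sides satisfy the same recursion. Hence, for $f\ge0$,

$$F_\rho f-\frac{\rho}{\rho'}F_{\rho'}f\ \le\ F_\rho F_{\rho'}f\ \le\ \frac{\rho'}{\rho'-\rho}F_\rho f.\tag{9}$$

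**Weights that follow the noise.** Each instance will contain $A\ge256$ identical *noisy pairs*, indexed by $i$. A bar denotes the average over them. For a threshold $\alpha_*>0$, put

$$\chi_t=\mathbf 1\{\alpha_t\ge\alpha_*\},\qquad h=\min\big\{1,\sqrt{\alpha_*H\log A}/20\big\}.$$

We will choose $\nu\in(0,1]$ and a centered function $\zeta$ of the samples at a noisy pair, with $|\zeta|\le1$ and $\mathbb E\zeta^2\le4\nu/H$. For the analysis only, define a probability vector $\pi_t$, initially uniform.

- When noisy pair $i$ is drawn, multiply each $\pi_j$ by $1+\chi h\zeta(\mathbf 1\{j=i\}-\pi_i)$.
- When one fixed non-noisy pair is drawn, replace each $\pi_j$ by $(1-\nu\alpha)\pi_j+\nu\alpha/A$.
- Otherwise leave $\pi$ unchanged.

**Lemma C.1.** *At all times $\mathbb E\|\pi\|_2^2\le1/20$. Moreover, let $Y$ be $Q$ or $W$ restricted to the noisy pairs. Let $\alpha U_i$ be the increment of $Y(i)$ when pair $i$ is drawn, and let $\mathbb E_i$ average over the samples at that pair. Then $D=\mathbb E[\pi\cdot Y-\bar Y]$ satisfies*

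$$\Delta D=a\Big(\mathbb E\sum_i(\pi_i-\tfrac1A)\mathbb E_iU_i-\nu D+\chi h\,\mathbb E\sum_i\pi_i(1-\pi_i)\mathbb E_i[\zeta U_i]\Big).\tag{10}$$

*Proof.* Expanding the increment of $\pi\cdot Y$ and using $\mathbb E_i\zeta=0$ gives (10).

Let $I=\sum_j\pi_j\log(A\pi_j)$. By $(1+x)\log(1+x)\le x+x^2$, drawing pair $i$ raises $I$ in mean by at most $\chi h^2\pi_i\mathbb E\zeta^2$. By convexity, the second type of update lowers $I$ by at least $\nu\alpha I$. Since $\chi\le\alpha/\alpha_*$,

$$\Delta\mathbb EI\le a\nu\big(4h^2/(\alpha_*H)-\mathbb EI\big).$$

Thus $\mathbb EI\le(\log A)/100$. With $y=\frac12\log A$, the Gibbs variational inequality and convexity of the exponential give

$$y\|\pi\|_2^2\le I+\log\Big(\frac1A\sum_je^{y\pi_j}\Big)\le I+A^{-1/2}.$$

For $A\ge256$ the first claim follows. □

**A slow state.** Each instance will contain an absorbing state $\bot$ with reward $0$, and a state $o$. Action $0$ at $o$ has reward $1$ and returns to $o$ under both kernels. Any other action at $o$ has reward $0$ and leads to $\bot$. We initialize all entries at $X^*$, except that $Q_0(o,0)=W_0(o,0)=0$.

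**Lemma C.2.** *Suppose there are a rate $\rho_*$ with $3/8\le\rho_*K\le C$ and a linear functional $\Lambda$ with $|\Lambda(x)|\le\|x\|_\infty$, such that for every $\alpha_*$ and $t$,*

$$\Lambda(\mathbb EX_t-X^*)\ge cHh\big((F_{\rho_*}\chi)_t-\tfrac1{48}\big).\tag{11}$$

*Then $\mathbb E\|\widehat X_T-X^*\|_\infty\ge c\min\{H,\sqrt{H^3KN\log A/T}\}$.*

*Proof.* Write $\widehat X_T=\sum_t\omega_tX_t$. We may assume its expected error is at most $H/2$. Put

$$k_0=\frac{\gamma R+1/H}{\tau},\quad B_t=\mathbb E[Q_t(o,0)+k_0W_t(o,0)],\quad B^*=H(1+k_0),\quad S_t=\sum_{j<t}a_j.$$

From $u(x)\le\tau x$ we get $\Delta B\le a(1-\mathbb EW(o,0)/H)\le a$. So $B_t\le\min\{S_t,B^*\}$. The error assumption gives $\sum_t\omega_tB_t\ge B^*/2$. Since $B^*\ge K/2$, concavity yields

$$\sum_t\omega_t(1-e^{-\rho_*S_t})\ge\tfrac12(1-e^{-3/16})\ge\tfrac1{12}.$$

Choose $\alpha_*=N/(48\rho_*T)$. For $t\le T$,

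$$(F_{\rho_*}\chi)_t\ge(F_{\rho_*}1)_t-\rho_*T\alpha_*/N\ge1-e^{-\rho_*S_t}-\tfrac1{48}.$$

Averaging (11) bounds the error below by $cHh/24$. Finally, $h^2\ge c\min\{1,HKN\log A/T\}$. □

### C.2 The Instance

The states are $\bot,o,\top,g$, and the actions are $0,\dots,A$. Thus $N=4(A+1)$, and it suffices to prove (11).

At $\top$ the reward is $1$ and both kernels stay at $\top$, with the one exception $\widetilde p_{\top,0}=(1-\tau)\delta_\top+\tau\delta_g$.

The noisy pairs are $(g,i)$ for $1\le i\le A$. They have reward $r_0$ and kernels

$$P_{g,i}=(1-p)\delta_g+p\delta_\top,\qquad\widetilde p_{g,i}=(1-p')\delta_g+p'\delta_\bot.$$

| Case | Range | $r_0$ | $p$ | $p'$ |
|---|---|---|---|---|
| I | $R<1/H$ | $0$ | $1/H$ | $1$ |
| II | $1/H\le R\le1/2$ | $1$ | $1/H$ | solves $(1-\tau)p'=\tau(1-p')/(RH)$ |
| III | $R>1/2$ | $1$ | $0$ | as in Case II |

Let $v$ be the robust value of $g$ under these actions. Action $0$ at $g$ has reward $v/H$ and stays at $g$ under both kernels. Then $V^*(g)=v$. By induction, $V_t(g)\ge v$, $V_t(\top)=H$ and $V_t(\bot)=0$. Below, $V$ means $V_t(g)$.

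Put

$$\beta=\gamma(1-R)(1-p),\quad\lambda=\tfrac1H+\gamma(1-R)p,\quad\kappa=\tau(1-p'),\quad m=\kappa+(1-\tau)p'.$$

Note that $\lambda\in[1/H,2/H]$. In Case I, $W(i)\equiv0$ and $v=\gamma(1-R)/(\lambda+\gamma R)\le H/2$. In Cases II and III, $\tau\le m\le2\kappa\le2\tau$, and (1) gives

$$v=\frac{H\lambda}{\lambda+\gamma R/(1+RH)}\in\Big[\frac H2,\frac{8H}9\Big],\qquad W^*(i)=\frac{\kappa v}{m}\ge\frac H4.$$

### C.3 Spread Produces Bias

Define

$$q=\mathbb E\bar Q-v,\qquad w=\mathbb E\bar W-W^*(i),\qquad G=\mathbb E[V-\bar Q]\ge0.$$

Let $d(i)=(W(i)-Q(i))_+$ and $e(i)=(W(i)-V)_+\le d(i)$. Since $u(V-W(i))=\tau(V-W(i))-(1-2\tau)e(i)$,

$$\begin{aligned}\Delta q&=a[-(\lambda+\gamma R)q+\gamma Rw+\beta G],\\ \Delta w&=a[\kappa(q+G)-mw-(1-p')(1-2\tau)\mathbb E\bar e].\end{aligned}\tag{12}$$

The last term is the concave effect of the penalty, which opposes the bias. We control it using two facts. When $r_0=1$, the target of $Q(i)$ is at least $(1-R)V+RW(i)$. The increment of $W(i)$ is always at most $\alpha u(V-W(i))$.

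In Case II, these facts and $1-R\ge\tau$ preserve $W(i)\le Q(i)$. So $d=e=0$, as in Case I.

In Case III, they show that $x=W(i)-Q(i)$ is updated to at most

$$(1-\alpha(R+\tau))x+\alpha\tau(V-Q(i))-\alpha(1-2\tau)e(i).$$

As $\alpha\le1/2$, replacing $x$ by $d(i)$ does not decrease this expression and makes it nonnegative. Thus, for every sample,

$$d_{\rm new}(i)\le d(i)+\alpha\big[\tau(V-Q(i))-(R+\tau)d(i)-(1-2\tau)e(i)\big].\tag{13}$$

In this case $p'\le2/H$, so $\kappa\ge7\tau/8$ and $R+\tau-m\ge1/3$.

Set $\widetilde w=w-\frac34\mathbb E\bar d$. Combining (12), (13) and $e\le d$ gives

$$\Delta\widetilde w\ge a[\kappa q-m\widetilde w+\kappa G/8],\tag{14}$$

which also holds in Cases I and II. Induction in (12) and (14) now gives $q\ge0$ and $w\ge\widetilde w\ge0$.

In Case I, put $k=0$ and $\rho=4/H$. In Cases II and III, choose $k>0$ and $\rho$ with

$$\rho=m-\gamma R/k=\gamma R+3/H-k\kappa.$$

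The intermediate value theorem provides a solution. It satisfies $\rho(1+k)=3/H+k\kappa/(RH)>0$. Hence $R/4\le k\kappa\le4R$. In all cases, therefore,

$$3/H\le\rho(1+k)\le7/H,\qquad\beta+k\kappa/8\ge1/32.$$

Let $Z=q+k\widetilde w$ and $J=G+q/H$. Equations (12) and (14) give $\Delta Z\ge a(-\rho Z+J/32)$, so

$$\frac{q+kw}{1+k}\ge\frac{Z}{1+k}\ge\frac{H}{224}F_\rho J.\tag{15}$$

### C.4 Noise Produces Spread

We prove

$$F_\rho J\ge ch\,(F_\rho\chi-C/H).\tag{16}$$

Let $D^Q,D^W$ be as in Lemma C.1. Note that $D^Q\le G$.

**Cases I and II.** Take $\zeta=\mathbf 1\{s'=\top\}-p$ and $\nu=1$. Then (10) gives $\Delta D^W=-a(m+1)D^W$, so $D^W=0$. It also gives $D^Q=\frac12F_2(\chi f)$, where

$$f=\frac{h\beta}{H}\mathbb E\big[(H-V)(1-\|\pi\|_2^2)\big]\ge\frac{h\beta}{H}\Big(\frac H9-\frac H{20}-q-G\Big)\ge\frac h{160}-J.$$

Thus $J+\frac12F_2J\ge\frac h{320}F_2\chi$. Applying $F_\rho$ and (9) proves (16).

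**Case III.** Take $\zeta=p'-\mathbf 1\{s''=\bot\}$ and $\nu=m$. This is allowed because $m/(2H)\le p'\le4m/H$. Put $\Psi=\mathbb E[\pi\cdot d]$. Equation (10) gives

$$D^Q=\frac{\gamma R}{1+m}F_{1+m}D^W,\qquad D^W\ge\frac1{2m}F_{2m}(\chi f-\Psi),\tag{17}$$

where

$$f=hp'(1-p')\,\mathbb E\sum_i\pi_i(1-\pi_i)\phi_i,\qquad\phi_i=u(V-W(i))-u(-W(i))\in[0,H].$$

Let $y=F_{2m}\Psi/(2m)$. Since $f\ge0$, we have $D^W\ge-y$ and $-D^Q\le RF_{1+m}y$.

We first bound $y$. The right side of (13) does not depend on the sample, and the update of $\pi$ at a noisy pair is centered. Hence

$$\Delta\mathbb E\bar d\le a[\tau G-R\,\mathbb E\bar d],\qquad\Delta\Psi\le a[\tau(G-D^Q)+m\,\mathbb E\bar d-R\Psi].$$

Using $R>1/2$ and $\tau\le m\le1$, we obtain

$$y\le\tfrac12F_{2m}F_R\big(2G+4F_RG+F_{1+m}y\big).$$

Here $\rho\le56\tau/H$, and each filter rate in this display is at least $\tau$. For large $H_0$, every factor $\rho'/(\rho'-\rho)$ in (9) is at most $1.1$. As $1.1^3/2<1$, applying $F_\rho$ gives

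$$F_\rho y\le CF_\rho G.\tag{18}$$

Next, $\phi_i\ge\frac12\min\{V,W(i)\}\ge\frac12(W(i)-d(i))$ and $\mathbb E\bar W\ge H/4$. Lemma C.1 yields

$$f\ge hp'(1-p')\Big[\frac12\Big(\frac H4-y-\Psi\Big)-\frac H{20}\Big]\ge\frac{mh}{80}-my-\Psi.$$

So $D^W\ge\frac h{160}F_{2m}\chi-\frac12F_{2m}y-2y$. By (17) and (9),

$$F_\rho G\ge F_\rho D^Q\ge ch(F_\rho\chi-C/H)-CF_\rho y.$$

Together with (18), this proves (16).

### C.5 Completing the Proof

In Cases II and III, $R/(4\tau)\le k\le8R/\tau$ and $RH\ge1$. It follows that $3/8\le\rho K\le C$. The same holds in Case I if $\tau H>1/48$. In these regimes, (15) and (16) give (11) with $\rho_*=\rho$.

There remains Case I with $\tau H\le1/48$. Take $\rho_*=2\tau$, so that $2\le\rho_*K\le6$. We use the entry $W(\top,0)$, whose fixed-point value is $(H+v)/2$.

Let $W^0$ follow the recursion of this entry, with the same samples and initial value, but with $V_t(g)$ replaced by $v$. It stays in $[v,H]$, where its recursion is affine. Given the sequence of pairs, $W^0_t$ has mean $(H+v)/2$ and is independent of $V_t(g)$.

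By monotonicity, $x=W(\top,0)-W^0\ge0$. A sample $\top$ multiplies $x$ by $1-\alpha\tau$. A sample $g$ gives

$$x_{\rm new}\ge(1-\alpha)x+\frac\alpha2\min\{V-v,W^0-v\}\ge(1-\alpha)x+\frac{\alpha(V-v)(W^0-v)}{2H}.$$

Since $v\le H/2$, we get $\Delta\mathbb Ex\ge a(-2\tau\mathbb Ex+\tau q/8)$. By (15), (16) and (9),

$$\mathbb EW(\top,0)-W^*(\top,0)\ge\tfrac1{16}F_{2\tau}q\ge cHh\big(F_{2\tau}\chi-\tau H/2-C/H\big).$$

For large $H_0$ this implies (11). Lemma C.2 completes the proof. □

## D Proof of Theorem 3.5

We use the tools of Appendix C.1 with $A=\min\{N-3,\lceil64/\tau\rceil\}$. The states are $o$, $\bot$, an absorbing state $\top$ with reward $1$, and noisy states $1,\dots,A$. Copies of $\bot$ bring the total to $N$.

Each noisy state has reward $1/2$. Its contaminated kernel moves to $\top$ with probability $(1-\tau)/H$, to $\bot$ with probability $\tau/H$, and otherwise to a uniform noisy state. At the noisy states, $Q^*=W^*=H/2$.

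**The bias.** This time the bias is negative. Put

$$q=\frac H2-\mathbb E\bar Q,\quad w=\frac H2-\mathbb E\bar W,\quad e(i)=\frac1A\sum_j(W(i)-Q(j))_+,\quad\Gamma=\mathbb E\bar e.$$

Let $\kappa=\gamma\tau$, $m=\kappa+2\tau(1-\tau)/H\in[\tau,2\tau]$ and $\beta=\gamma(1-2\tau)\ge1/4$. Then

$$\Delta q=a(\gamma w-q),\qquad\Delta w=a(\kappa q-mw+\beta\Gamma).$$

In particular $q,w\ge0$ and $q=\gamma F_1w$. Set

$$\rho=4\tau/H,\qquad Z=w+\kappa q,\qquad J=\Gamma/\tau+w/H.$$

Since $m-\gamma\kappa\le3\tau/H$, we have $\Delta Z\ge a(-\rho Z+\tau J/4)$. Thus

$$Z\ge\tfrac H{16}F_\rho J.\tag{19}$$

**Lower bound on the spread.** Take $\zeta=\mathbf 1\{s''=\bot\}-\tau/H$ and $\nu=m$. Reverse the earlier signs by setting $D^W=\mathbb E[\bar W-\pi\cdot W]$, and likewise for $D^Q$.

For the $W$-update, $\mathbb E_i[\zeta U_i]=-(\tau/H)\phi_i$, where

$$\phi_i=\mathbb E_i\big[u(V(s'')-W(i))-u(-W(i))\big]\in[0,H].$$

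We have $\phi_i\ge(1-\tau)\mathbb E_i\min\{V(s''),W(i)\}\ge\frac12(W(i)-e(i))$. By Lemma C.1,

$$\mathbb E\sum_i\pi_i(1-\pi_i)\phi_i\ge\frac H5-\frac12\big(w+D^W+\mathbb E[\pi\cdot e]\big).$$

The other terms of (10) contribute $-2mD^W+\beta(\mathbb E[\pi\cdot e]-\Gamma)$. The total coefficient of $\mathbb E[\pi\cdot e]$ is nonnegative, so

$$\Delta D^W\ge a\Big[-2mD^W+\chi\tau h\Big(\frac15-\frac{D^W}{2H}\Big)-\tau J\Big].$$

The sequence $x=\frac{\tau}{2m}F_{2m}(h\chi/10-J)$ is at most $1$, so it satisfies the reverse inequality. The one-step map is increasing, and therefore $D^W\ge x$. Equation (10) also gives $D^Q=\frac{\gamma}{1+m}F_{1+m}D^W$. By (9),

$$F_\rho D^Q\ge ch(F_\rho\chi-C/H)-CF_\rho J.\tag{20}$$

**Upper bound on the spread.** Jensen's inequality gives

$$\bar W-\pi\cdot Q\le\sum_j(\bar W-Q(j))_+\le A\bar e.$$

As $A\tau\le65$, it follows that $D^Q\le w-q+65J$. By (9) and $q=\gamma F_1w$,

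$$F_\rho(w-q)\le F_\rho w/H+\rho q\le F_\rho J+8Z/H.$$

With (19), this yields $F_\rho D^Q\le CZ/H$. Combining it with (19) and (20),

$$Z\ge cHh(F_\rho\chi-C/H).$$

The quantity $Z/(1+\kappa)$ is a linear functional of $\mathbb EX_t-X^*$ of norm one, and $4\le\rho K\le10$. So (11) holds with $\rho_*=\rho$. Lemma C.2, together with $K\ge H/\tau$ and $\log A\ge c\log\min\{N,1/\tau\}$, proves the theorem. □
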